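\documentclass[11pt]{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\logit}{logit}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Claim}[Thm]{Claim}
\newtheorem{Pro}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}

\begin{document}

\title{Selection of the best seller and threshold for loyalty in the stochastic Weisbuch-Kirman-Herreiner model with long memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the fish market model of Weisbuch, Kirman and Herreiner, a buyer picks one of $N$ sellers at random every day, with a bias towards those who provided profit in the past. The model is usually studied through a mean-field equation, which can have many stable states, including loyalty to inferior sellers. We study the stationary law of the random process itself in the limit of long memory, for fixed ratios $K_1\le\dots\le K_N$ of attractiveness to friction. For every $N$ and all ratios, we prove that this law concentrates on at most two states, up to permutations of the best sellers, and that both rank the sellers according to their attractiveness. For $N\ge 3$, no seller gets half of the purchases if $K_N<2\log(N-1)+\frac{K_1}{N-1}$, and a best seller gets more than half if $K_N>2\log(N-1)+\frac{K_{N-1}}{N-1}$. For identical sellers, loyalty thus sets in discontinuously at $2\frac{N-1}{N-2}\log(N-1)$, and not at the mean-field value $N$. For large $N$ and arbitrary sellers, there is a single critical value of $K_N$, across which the share of the favourite seller jumps from below $2/N$ to above $1-2/N$.
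\end{abstract}

\section{Introduction and definitions}
The model of \cite{WKH00} was designed to explain why the buyers of the Marseille fish market split into loyal ones and nomads. It is a random process, but its theory relies on a mean-field differential equation \cite{NWCK98,WKH00}. For $N$ identical sellers, the symmetric solution of this equation loses stability when the ratio of attractiveness to friction reaches $N$, and this value is proposed in \cite{WKH00} as the threshold for loyalty. Ellouze and Fernandez \cite{EF25} proved that almost every mean-field trajectory converges, for arbitrary sellers. They also stressed that stable points may coexist, and that the preferred seller need not be the most attractive one.

The random process, however, forgets its initial condition. Changes of favourite seller are already reported in the simulations of \cite{WKH00}. Whether a buyer is loyal in the long term, and to whom, is therefore a question about the stationary law, which the mean-field equation does not answer. We address it here in the limit of long memory, which is the regime where the mean-field equation is valid on finite horizons. We show that loyalty can only go to a best seller, and that it requires a ratio of about $2\log N$.

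General theory shows that stationary laws of this kind concentrate on attractors \cite{B98}, and expresses the selection among them by variational problems over paths \cite{FW12}. For learning with a discounted past, Pemantle and Skyrms \cite{PS04} solved such a problem in dimension one and obtained non-explicit exponential bounds in higher dimension. Nicole and Sollich \cite{NS17} studied the choice between two markets through a Fokker-Planck approximation and numerics. Xu and Yun \cite{XY19} found the long-memory stationary behaviour for a linear choice rule, whose fluid limit has a unique stationary point. We know of no earlier result that identifies the selected states for the logit rule with three or more options. The process is not reversible and we have no formula for its transition costs. Our proofs compare these costs without computing them. The starting point is the cooperative structure found in \cite{EF25}, which we extend from trajectories to large deviation paths.

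The results are stated in Section \ref{S-RES} and proved in Section \ref{S-DYN}. The facts about stationary points that are needed there are established in Section \ref{S-STAT}.

\paragraph{Definition of the dynamics.}
Let $N\ge2$, $[N]=\{1,\dots,N\}$ and $n=N-1$. The buyer has a preference $J_i$ for seller $i$. On day $t+1$, the visited seller $\iota$ equals $i$ with probability proportional to $e^{J_i(t)}$, and
\[
J_i(t+1)=(1-\gamma)J_i(t)+a_i\mathbf 1_{\{\iota=i\}}.
\]
Here $\gamma\in(0,1)$ is the friction and $a_i>0$ is the attractiveness of $i$. As in \cite{EF25}, the $a_i$ are constant and the inverse temperature has been absorbed in them. Let $K_i=a_i/\gamma$ and $X_i=J_i/K_i$, which is the discounted share of purchases made from $i$. Then
\begin{equation}\label{CHAIN}
X(t+1)=(1-\gamma)X(t)+\gamma e_i\quad\text{with probability}\quad p_i(X(t)),
\end{equation}
where $(e_i)$ is the canonical basis and
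\[
w_i(x)=e^{K_ix_i},\qquad Z(x)=\sum_i w_i(x),\qquad p_i(x)=\frac{w_i(x)}{Z(x)}.
\]
The simplex $\Sigma$ of probability vectors is invariant and attracting, and we work in $\Sigma$. The maps in \eqref{CHAIN} are contractions and the probabilities are smooth and positive. Hence there is a unique stationary law $\mu_\gamma$, which attracts all initial laws \cite{BDEG88}. Up to a rescaling of time, the equation studied in \cite{EF25} is
\begin{equation}\label{MF}
\dot x=p(x)-x.
\end{equation}
The words \emph{trajectory}, \emph{stationary point} and (asymptotically) \emph{stable} refer to \eqref{MF}. At any point $x$ we write $J_i=K_ix_i$.

\paragraph{Considerations about the parameters.}
We label the sellers so that $0<K_1\le\dots\le K_N$, and call \emph{best} those with $K_i=K_N$. By uniqueness, $\mu_\gamma$ is invariant under permutations of the best sellers. The long-memory limit is $\gamma\to0$ with the $K_i$ fixed. A point is \emph{selected} if it lies in the support of a weak limit point of $\mu_\gamma$ as $\gamma\to0$. Notice that time is sent to infinity first.

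\section{Selection of stationary points}\label{S-RES}
The first result holds without any condition on the parameters.

\begin{Thm}\label{ORDER}
There is a set $\W$ of at most two stationary points, each satisfying $z_1\le\dots\le z_N$, such that every selected point is stable and belongs to $\W$ after a permutation of the best sellers.

Moreover, every stationary point whose largest coordinate belongs to a seller who is not best has a neighbourhood of $\mu_\gamma$-measure at most $e^{-c/\gamma}$, for some $c>0$ and all small $\gamma$.
\end{Thm}

The paradoxical modes of \cite{EF25} are thus only metastable, however small the differences in attractiveness. The next result separates nomads from loyal buyers. Let $\sigma(s)=1/(1+e^{-s})$, $\logit=\sigma^{-1}$, and
\[
g_\kappa(m)=\sigma\Big(K_Nm-\log n-\frac{\kappa(1-m)}n\Big),\qquad m\in[0,1].
\]
The function $\logit g_\kappa(m)-\logit m$ is convex on $(0,\frac12]$ and concave on $[\frac12,1)$. So $g_\kappa$ has a unique fixed point in $(0,\frac12)$ if $g_\kappa(\frac12)<\frac12$, and a unique one in $(\frac12,1)$ if $g_\kappa(\frac12)>\frac12$.

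\begin{Thm}\label{THRESH}
Let $N\ge3$.

\noindent (i) If $K_N<2\log n+K_1/n$, every selected point satisfies $\max_iz_i\le m^-$, where $m^-$ is the fixed point of $g_{K_1}$ in $(0,\frac12)$.

\noindent (ii) If $K_N>2\log n+K_{N-1}/n$, every selected point satisfies $\max_iz_i\ge m^+$, where $m^+$ is the fixed point of $g_{K_{N-1}}$ in $(\frac12,1)$.

\noindent If $K_1=\dots=K_{N-1}$, then $\mu_\gamma$ converges to the uniform measure on the images of $(\frac{1-m}n,\dots,\frac{1-m}n,m)$ under permutations of the best sellers, with $m=m^-$ in case (i) and $m=m^+$ in case (ii).
\end{Thm}

In particular, for $N\ge 3$ identical sellers the exact threshold is
\[
K_c(N)=2\,\frac{N-1}{N-2}\,\log(N-1)<N,
\]
and the share of the favourite jumps there from $\frac1N$ to $1-\frac1N$.\footnote{At $K_c(N)$, the point $(\frac1{Nn},\dots,\frac1{Nn},1-\frac1N)$ is stationary. So the uniqueness of the stationary point for $\gamma\ge a/N$, stated in Theorem 4.1 of \cite{EF25}, holds only for $N=2$. We do not use that theorem.} This is the critical point of the mean-field Potts model \cite{EW90}, although \eqref{CHAIN} is not a reversible dynamics for that model. For arbitrary sellers, case (i) holds whenever $K_N\le2\log n$ and case (ii) whenever $K_N>K_c(N)$. With 45 sellers, these two values are about $7.57$ and $7.74$.

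In large markets, the remaining interval contains a single transition.

\begin{Thm}\label{SHARP}
There is an absolute constant $N_0$ with the following property. For $N\ge N_0$ and any $K_1\le\dots\le K_{N-1}$, there exists
\[
K^c\in\big[2\log n+K_1/n,\ 2\log n+K_{N-1}/n\big]
\]
such that, for every $K_N\ge K_{N-1}$ different from $K^c$, exactly one point $z$ is selected, up to permutations of the best sellers. It satisfies $\max_iz_i<\frac2N$ if $K_N<K^c$, and $\max_iz_i>1-\frac2N$ if $K_N>K^c$.
\end{Thm}

Buyers do not interact in this model, so the theorem applies to each member of a heterogeneous population. In a large market, every non-critical buyer with long memory is then either a nomad or almost exclusively loyal to a best seller.

\section{Analysis of the dynamics}\label{S-DYN}
\subsection{Stationary points, action and stationary law}
A \emph{path} is a Lipschitz curve $x(\cdot)$ in $\Sigma$ whose \emph{control} $q=x+\dot x$ lies in $\Sigma$ almost everywhere. Since $x_i(t)\ge e^{-t}x_i(0)$, a path that starts in the interior stays there. Its \emph{action} is
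\[
A(x)=\int H\big(q(t)\,|\,p(x(t))\big)\,dt,\qquad H(q|p)=\sum_iq_i\log\frac{q_i}{p_i}.
\]
We write $d(\cdot|\cdot)$ for the relative entropy of two Bernoulli laws. The paths of zero action are the trajectories.

Let $F(x)=\sum_i(x_i\log x_i-\frac12K_ix_i^2)$, the usual Lyapunov function of a logit dynamics with a potential \cite{HS02}. Along an interior path, $\frac d{dt}F=\sum_i(q_i-x_i)\log(x_i/p_i)$, hence
\begin{equation}\label{SPLIT}
H(q|p(x))=\frac d{dt}F(x)+H(q|x)+H(x|p(x)).
\end{equation}
So the action is at least the increment of $F$, and $F$ strictly decreases along non-constant trajectories.

The stationary points are the critical points of $F$ on $\Sigma$. Equivalently, they are the points at which $J_ie^{-J_i}/K_i$ does not depend on $i$. At such a point, the $x_i$ and the $J_i=K_ip_i$ are ordered in the same way. We call it \emph{weakly stable} if the Hessian
\begin{equation}\label{HESS}
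\sum_i\frac{1-J_i}{x_i}\,\omega_i^2,\qquad \sum_i\omega_i=0,
\end{equation}
is non-negative. Let $\W$ be the set of weakly stable points with $x_N=\max_ix_i$.

A stationary point is \emph{principal} if $J_j\le1$ for all $j<N$. For $r>0$, let $t_j(r)\in(0,1]$ solve $te^{-t}=\frac{K_j}{K_N}re^{-r}$, and set
\[
\Psi(r)=r+K_N\sum_{j<N}\frac{t_j(r)}{K_j}=r+re^{-r}\sum_{j<N}e^{t_j(r)}.
\]
Principal points correspond to the roots of $\Psi(r)=K_N$, through $J_N=r$ and $J_j=t_j(r)$. They satisfy $x_1\le\dots\le x_N$. Conversely, a stationary point with $x_N=\max_ix_i$ is principal if this maximum is strict or if $K_{N-1}<K_N$, because $te^{-t}$ strictly decreases on $[1,\infty)$. The following statement is proved in Section \ref{S-STAT}.

\begin{Pro}\label{STAT}
(i) There are finitely many stationary points.

\noindent (ii) There exist $1\le r_-\le r_+$ such that $\Psi$, which goes from $0$ to $\infty$, strictly increases on $(0,r_-]$ and on $[r_+,\infty)$, and strictly decreases on $[r_-,r_+]$. The set $\W$ consists of the principal points with $J_N\notin(r_-,r_+)$. Thus $\W=\{\ell\}$, or $\W=\{u,\ell\}$ with $u_N<\ell_N$.

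\noindent (iii) Let $z$ be stationary, with $\max_iz_i=z_k$ and $K_k<K_N$. Then at most one principal point has $x_N\ge z_k$. If $z$ is stable, then $J_k>1>J_N$ at $z$, and $z_N\ge z_j$ for all $j\ne k$.

\noindent (iv) If $u$ exists, then $\max_iz_i>u_N$ for every stationary point $z\ne u$.
\end{Pro}

By (i), every trajectory converges. The stable points are the local minima of $F$, and these minima are strict.

For interior points, let $V(x,x')<\infty$ be the infimum of the action over paths of finite duration from $x$ to $x'$. If $z$ is stationary, the segment between $z$ and $x$, run in unit time in either direction, has an action that tends to $0$ as $x\to z$. In particular, $V(x,z)=0$ if the trajectory of $x$ tends to $z$. The \emph{depth} of a stationary point is
\[
D(z)=\min\{V(z,\zeta):\ \zeta\ne z\text{ stationary}\}
\]
(if $z$ is the only stationary point, we shall not need it). By \eqref{SPLIT}, $D(z)>0$ when $z$ is stable.

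The next lemma is a version of classical estimates \cite{B98,FW12}, in the spirit of \cite{E00}. Let $O_z$ be the closed ball of radius $\varrho$ around $z$.

\begin{Lem}\label{FLUX}
Selected points are stationary. For distinct stationary points $z$ and $\zeta$,
\[
\limsup_{\varrho\to0}\ \limsup_{\gamma\to0}\ \gamma\log\frac{\mu_\gamma(O_z)}{\mu_\gamma(O_\zeta)}\le V(z,\zeta)-D(\zeta).
\]
\end{Lem}

\begin{proof}
Let each step last a time $\gamma$ and interpolate linearly. On bounded time intervals, and along any convergent family of initial points, the process satisfies a large deviation principle with speed $1/\gamma$ and rate $A$. Indeed, let $q(t)$ be the basis vector of the current seller. The process is within $O(\gamma)$ of the solution of $\dot x=q-x$. For independent uniform choices, Mogulskii's theorem \cite{DZ98} gives the principle for the primitive of $q$, with rate $\int\sum_iq_i\log(Nq_i)$. Our process has density $\exp\big(\gamma^{-1}\int\sum_iq_i\log(Np_i(x))+O(1)\big)$ with respect to that case. This integral is a bounded continuous function of the primitive of $q$ and of the initial point, so Varadhan's lemma gives the rate $A$.

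Consequently, weak limit points of $\mu_\gamma$ are invariant under \eqref{MF}, hence carried by stationary points.

Fix $\eta>0$. Take $\varrho$ so small that the balls are disjoint and that unit-time segments between a stationary point and a point of its ball have action at most $\eta$. There is $T$ such that every point of $O_z$ is joined to $\zeta$ in time $T$ with action at most $V(z,\zeta)+2\eta$. Let $Y$ be the chain observed every $\lfloor T/\gamma\rfloor$ steps, and let
\[
P_1=\inf_{x\in O_z}\mathbb P_x(Y_1\in O_\zeta),\qquad
P_2=\sup_{x\in O_\zeta}\mathbb P_x(Y\text{ visits }O_z\text{ before returning to }O_\zeta).
\]
The mean number of visits to $O_z$ during an excursion from $O_\zeta$ is at most $P_2/P_1$. By Kac's formula, $\mu_\gamma(O_z)\le\mu_\gamma(O_\zeta)P_2/P_1$. The lower large deviation bound gives $\liminf\gamma\log P_1\ge-V(z,\zeta)-2\eta$.

The least action of a path that avoids the interiors of all the balls at times $T,2T,\dots,MT$ tends to infinity with $M$. Otherwise there would be arbitrarily long such paths with arbitrarily small action, and a limit of them would be a non-convergent trajectory. Choose $M$ for which this least action exceeds $D(\zeta)$. On the event that defines $P_2$, either $Y_1,\dots,Y_M$ avoid all the balls, or one of them lies in a ball other than $O_\zeta$. The latter requires an action of at least $D(\zeta)-2\eta$. Hence $\limsup\gamma\log P_2\le-D(\zeta)+2\eta$.
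\end{proof}

\subsection{Comparison of paths}
A partial order on $[N]$ induces the stochastic order on $\Sigma$: $x'$ dominates $x$ if $\sum_{i\in U}x'_i\ge\sum_{i\in U}x_i$ for every upper set $U$. By Strassen's theorem \cite{S65}, this holds if and only if $x'=x\Pi$ for a stochastic matrix $\Pi$ that only moves mass upwards. We use two such orders.
\begin{itemize}
\item The order $\preceq$ is obtained by placing $N$ above all other sellers. Thus $x\preceq x'$ means that $x'_j\le x_j$ for all $j<N$.
\item For $k<N$, the order $\preceq_k$ is obtained by also placing $k$ below all other sellers. We have $x\preceq_kx'$ if $x\preceq x'$, and also if $x'_j\ge x_j$ for all $j\ne k$.
\end{itemize}
Consider the convex sets
\[
S=\{x\in\Sigma: K_Nw_N\ge K_jw_j\ \forall j\},\qquad
G_k=\{x\in\Sigma: K_kw_k\ge K_Nw_N,\ x_N\ge x_j\ \forall j\ne k\}.
\]
The set $S$ is the cooperativity region $S_N$ of \cite{EF25}. It contains all points with $x_N=\max_ix_i$, and every stationary point of $S$ is of this form. It is \emph{increasing}, in the sense that $x\in S$ and $x\preceq x'$ imply $x'\in S$. It is also forward invariant, because $\frac d{dt}(J_j-J_N)=-\log(K_N/K_j)\le0$ when $K_jw_j=K_Nw_N$.

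\begin{Claim}\label{MONO}
The map $p$ preserves $\preceq$ on $S$, and preserves $\preceq_k$ on $G_k$.
\end{Claim}

\begin{proof}
By convexity, it suffices to show that $\sum_Uw_i/\sum_{U^c}w_i$ does not decrease in the direction $e_l-e_j$, whenever $l$ is above $j$ and $U$ is a non-trivial upper set. This is clear if $l\in U$ and $j\notin U$. If both are in $U$, then $j$ is not a least element and $l=N$, and the numerator has derivative $K_Nw_N-K_jw_j\ge0$. If neither is in $U$, then the order is $\preceq_k$ and $j=k$, and the denominator has derivative $K_lw_l-K_kw_k\le0$.
\end{proof}

\begin{Lem}\label{TRAP}
Let $C\subset\Sigma$ be compact and forward invariant, and let $x\in C$ be interior to $\Sigma$. Then $V(x,z)=0$ for some local minimum $z$ of $F|_C$. If $C\subset S$ is increasing, all local minima of $F|_C$ belong to $\W$. This applies to $C=S$, and to $C=\{x:x\succeq y\}$ whenever $y\in S$ and $p(y)\succeq y$.
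\end{Lem}

\begin{proof}
Among the stationary points $z\in C$ with $V(x,z)=0$, take one with least $F$. If it were not a local minimum of $F|_C$, points of $C$ arbitrarily close to $z$ would flow to a common stationary point with smaller $F$, a contradiction.

Local minima of $F|_C$ are stationary. If a stationary point $z\in S$ is not weakly stable, then $J_N>1$. A negative value of \eqref{HESS} therefore stays negative when each $\omega_j$, $j<N$, is replaced by $-|\omega_j|$ and $\omega_N$ by $\sum_{j<N}|\omega_j|$. For this new vector and small $\epsilon>0$,
\begin{equation}\label{NEG}
z-\epsilon\omega\preceq z\preceq z+\epsilon\omega\quad\text{and}\quad F(z\pm\epsilon\omega)<F(z).
\end{equation}
This proves the second assertion. Finally, $p$ maps the convex set $\{x\succeq y\}$ into itself by Claim \ref{MONO}, so this set is forward invariant.
\end{proof}

\begin{Lem}\label{DOM}
Fix any partial order on $[N]$. Let $y$ be a path with control $q$, and let $x^0$ dominate $y(0)$. There is a path $x$ issued from $x^0$, with control $q'$, such that $x(t)$ dominates $y(t)$ for all $t$ and, for almost every $t$,
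\[
H\big(q'(t)\,|\,p(x(t))\big)\le H\big(q(t)\,|\,\tilde p\big)\quad\text{for every }\tilde p\in\Sigma\text{ dominated by }p(x(t)).
\]
If $N$ is the greatest element, every inequality $x_N\ge x_j$ that holds initially holds at all times.
\end{Lem}

\begin{proof}
Let $q'(t,x)$ be the unique minimizer of $H(\cdot|p(x))$ among the vectors that dominate $q(t)$. It is measurable in $t$ and continuous in $x$, so $\dot x=q'(t,x)-x$ has a solution by Carath\'eodory's theorem. Domination follows from the variation of constants formula. If $p(x)=\tilde p\,\Pi$ with $\Pi$ moving mass upwards, then $q\Pi$ dominates $q$. By the data processing inequality, $H(q'|p(x))\le H(q\Pi|\tilde p\,\Pi)\le H(q|\tilde p)$.

If $N$ is the greatest element, then $q'_j/p_j\le q'_N/p_N$, since otherwise moving mass from $j$ to $N$ would lower the entropy. When $x_j>x_N$, this gives $\frac d{dt}(x_j-x_N)\le e^{K_N(x_j-x_N)}-1$, and Gronwall's inequality concludes.
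\end{proof}

Along a general path, the favourite seller may change many times, so that Claim \ref{MONO} does not apply. The following rearrangement removes this difficulty. For $j=N-1,N-2,\dots,1$, in this order, exchange the coordinates $j$ and $N$ if the former is currently the larger. The result $\Phi(x)$ is given by
\[
\Phi(x)_N=\max_ix_i,\qquad \Phi(x)_j=\min\big(x_j,\max_{l>j}x_l\big)\quad(j<N).
\]
The map $\Phi_k$ is defined in the same way, leaving out the index $k$. Both maps are Lipschitz and coordinatewise non-decreasing. As usual, $(\pi x)_j=x_{\pi(j)}$ for a permutation $\pi$.

\begin{Claim}\label{FOLD}
Write $\Phi(x)=\pi x$, where $\pi=\pi_x$ is the permutation produced by the exchanges. Then $\pi p(x)\preceq p(\Phi(x))$. If $\xi$ is a path with control $q$, then $\Phi(\xi)$ is a path with control $\pi_\xi q$. The same holds for $\Phi_k$.
\end{Claim}

\begin{proof}
The mixed derivative of $(K,x)\mapsto e^{Kx}$ is positive, so no exchange decreases $Z$. Moreover $\pi(j)\ge j$ for $j<N$, hence $w_j(\Phi(x))\le w_{\pi(j)}(x)$. This proves the inequality. For the second assertion, two Lipschitz functions have the same derivative almost everywhere on the set where they agree. Apply this to $\Phi(\xi)$ and $\pi\xi$, for each fixed $\pi$.
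\end{proof}

\subsection{Proof of Theorem \ref{ORDER}}
We show that a cheapest exit from $u$ leads to $\ell$, and that reaching $\W$ from a paradoxical state is cheaper than leaving $\ell$.

\begin{Claim}\label{UP}
If $u$ exists, then $V(u,\ell)=D(u)$.
\end{Claim}

\begin{proof}
Let $\xi$ be a path from $u$ to a stationary point $z\ne u$. Apply Lemma \ref{DOM} with the order $\preceq$ to $y=\Phi(\xi)$ and $x^0=u=\Phi(u)$. Since $\pi p(\xi)\preceq p(y)\preceq p(x)$, we have $A(x)\le A(\xi)$. The path $x$ ends in $\{x\succeq\Phi(z)\}$, and $p(\Phi(z))\succeq\pi p(z)=\Phi(z)$. By Lemma \ref{TRAP}, a point of $\W$ with $x_N\ge\max_iz_i$ is reached from there at zero cost. By Proposition \ref{STAT}(iv), this point is $\ell$.
\end{proof}

\begin{Claim}\label{BAD}
Let $z$ be stable, with $\max_iz_i=z_k$ and $K_k<K_N$. Then $V(z,z')<D(\ell)$ for some $z'\in\W$.
\end{Claim}

\begin{proof}
Let $\tau$ be the transposition of $k$ and $N$. As $Z(\tau z)>Z(z)$, we have $p_j(\tau z)<(\tau z)_j$ for all $j<N$. By Lemma \ref{TRAP} and Proposition \ref{STAT}(iv), the minimum of $F$ on $\{x\succeq\tau z\}$ is attained at $\ell$. Moreover,
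\[
\ell_j=p_j(\ell)\le p_j(\tau z)<(\tau z)_j\qquad(j<N).
\]
So $\ell$ is interior to this set, and is stable.

Take a small ball around $\ell$, contained in $\{x\succeq\tau z\}$. By \eqref{SPLIT}, reaching its boundary from $\ell$ has a positive cost. Take a nearly optimal path in the definition of $D(\ell)$, delete its part before it first meets that boundary, and extend it by a constant. We obtain a path $\xi$ on $[0,\infty)$, eventually equal to a stationary point $\zeta\ne\ell$, with
\[
\xi(0)\succeq\tau z\quad\text{and}\quad A(\xi)<D(\ell).
\]
Let $y=\Phi_k(\tau\xi)$. By Proposition \ref{STAT}(iii), $\Phi_k(z)=z$. Hence $y_j(0)\le z_j$ for all $j\ne k$, and $y(0)\preceq_kz$. Let $x$ be the path issued from $z$ given by Lemma \ref{DOM} for the order $\preceq_k$. It satisfies $x_N\ge x_j$ for all $j\ne k$. Let $T\in(0,\infty]$ be the first time at which $K_Nw_N(x)=K_kw_k(x)$.

For $t<T$ we have $y_k\ge x_k>x_N\ge y_N$. Hence $x,y\in G_k$, and $\xi_N=y_k$ is the strict maximum of the coordinates of $\xi$. In particular $Z(\tau\xi)\le Z(\xi)$, so that $p_j(\tau\xi)\ge(\tau p(\xi))_j$ for all $j\ne k$. Write $y=\pi\tau\xi$, where $\pi$ fixes $k$. Claims \ref{FOLD} and \ref{MONO} give
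\[
\pi\tau p(\xi)\preceq_k\pi p(\tau\xi)\preceq_kp(y)\preceq_kp(x).
\]
Before time $T$, the integrand of $A(x)$ is therefore at most that of $A(\xi)$.

Suppose that $T=\infty$. Then $\zeta$ is principal. Moreover $x$ is eventually a trajectory, whose limit $\tilde z$ satisfies $\max_i\tilde z_i=\tilde z_k\le\zeta_N$. Proposition \ref{STAT}(iii), applied to $z$, gives $\zeta_N<z_k\le\ell_N$. So both $\zeta$ and $\ell$ have $x_N\ge\tilde z_k$, which contradicts the same statement applied to $\tilde z$.

Thus $T<\infty$, and the point $x(T)\in S$ is reached from $z$ with action less than $D(\ell)$. Lemma \ref{TRAP} with $C=S$ concludes.
\end{proof}

We can now prove the theorem. If a stationary point $z$ is not stable, Lemma \ref{TRAP} with $C=\Sigma$ gives a stable point $\zeta$ with $V(z,\zeta)=0<D(\zeta)$. By Lemma \ref{FLUX}, $\mu_\gamma(O_z)$ is exponentially small for small $\varrho$.

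Let now $z$ and $z'$ be as in Claim \ref{BAD}. If $z'=\ell$, Lemma \ref{FLUX} gives the same conclusion. If $z'=u$, apply it to the pairs $(z,u)$ and $(u,\ell)$. By Claim \ref{UP}, the sum of the two exponents is
\[
V(z,u)-D(u)+V(u,\ell)-D(\ell)=V(z,u)-D(\ell)<0.
\]
The remaining stationary points are stable and have their largest coordinate at a best seller. They belong to $\W$ after a transposition of best sellers. \qed

\subsection{Proof of Theorem \ref{THRESH}}
The last assertion follows from (i), (ii) and Theorem \ref{ORDER}. Indeed, when $K_1=\dots=K_{N-1}$, a principal point has $x_1=\dots=x_n$, so that $x_N$ is a fixed point of $g_{K_1}$.

\paragraph{Proof of statement (i).}
By Jensen's inequality, $p_N(x)\le g_{K_1}(x_N)$. Let $M$ be the chain on $[0,1]$ that moves to $(1-\gamma)M+\gamma$ with probability $g_{K_1}(M)$, and to $(1-\gamma)M$ otherwise. Since $g_{K_1}$ increases, the two chains can be coupled so that $X_N\le M$ at all times. Now
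\[
g_{K_1}(m)=\sigma\big(K'm-K''(1-m)\big),\qquad K'=K_N-\log n<K''=\log n+K_1/n.
\]
If $K'>0$, then $M$ is the share of the inferior seller in a market with two sellers. By Theorem \ref{ORDER}, its stationary law concentrates on the only fixed point in $[0,\frac12]$, which is $m^-$. If $K'\le0$, then $g_{K_1}\le\frac12$, so $m^-$ is its only fixed point, and the first part of the proof of Lemma \ref{FLUX} gives the same conclusion. Selected points thus have $z_N\le m^-$. By symmetry this holds for every best seller, and Theorem \ref{ORDER} concludes.

\paragraph{Proof of statement (ii).}
This direction is more delicate, because an uneven use of the rivals can make it easier to leave the favourite. Write $K=K_N$, $\kappa=K_n$ and $g=g_\kappa$.

\medskip\noindent\emph{Step 1: reduction.}
For a positive vector $x$, let $\theta_j=x_j/x_n$ and let $\bar\theta$ be the mean of $\theta_1,\dots,\theta_n$. Consider the conditions
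\begin{equation}\label{COND}
J_n\le1,\qquad\theta_j\le1,\qquad K_j\theta_j/\kappa\le1+\log\theta_j\qquad(j\le n).
\end{equation}
By concavity, they imply
\begin{equation}\label{JENS}
\frac1n\sum_{j\le n}e^{J_j}\le\frac1n\sum_{j\le n}(e\theta_j)^{J_n}\le(e\bar\theta)^{J_n}\le e^{J_n\bar\theta}=\exp\Big(\frac\kappa n\sum_{j\le n}x_j\Big).
\end{equation}
For $x\in\Sigma$, this means that $p_N(x)\ge g(x_N)$.

Conditions \eqref{COND} hold when $J_j=t_j(r)$ for all $j\le n$, since then $\theta_j=e^{J_j-J_n}$ and $J_j/J_n\le1+J_j-J_n$. So principal points have $x_N\ge g(x_N)$, hence $x_N<\frac12$ or $x_N\ge m^+$. Taking $r=K/2$, the sum $s=\sum_{j\le n}t_j(r)/K_j$ satisfies $\kappa s/n\le1$ and
\[
2s=e^{-K/2}\sum_{j\le n}e^{t_j(r)}\le ne^{\kappa s/n-K/2}<e^{\kappa(s-1/2)/n}.
\]
As $se^{-\kappa s/n}$ increases on $[0,n/\kappa]$, this forces $s<\frac12$, that is, $\Psi(K/2)<K$.

There is nothing to prove unless some point of $\W$ has $x_N<\frac12$. In that case, Proposition \ref{STAT}(ii) shows that this point is $u$, and that $\ell$ is the only stationary point with $x_N\ge\frac12$. By Lemma \ref{FLUX}, it remains to prove that $V(u,\ell)<D(\ell)$.

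\medskip\noindent\emph{Step 2: a symmetric reference model.}
Let $c(s)=s\log s/(s-1)$, with $c(1)=1$. This function is increasing and concave on $[1,\infty)$, with $c'(s)\le1/s$ and $c(s)\ge\log(s+1)$. Set $c_0=c(n-1)$ and $c_1=c(n)$, so that $c_1-c_0\le\min(0.39,\frac1{n-1})$. Define
\[
\kappa_*=\min(\kappa,2c_1),\qquad K_*=2\log n+\kappa_*/n,\qquad b=K_*+\kappa_*/n,
\]
\[
g_*(m)=\sigma\big(K_*m-\log n-\kappa_*(1-m)/n\big)=\sigma\big(b(m-\tfrac12)\big).
\]
If $\kappa_*=2c_1$, then $K_*=\kappa_*$. So in all cases $K-K_*\ge\kappa-\kappa_*\ge0$, and $g\ge g_*$ on $[\frac1N,1]$. In particular $g_*(u_N)\le u_N<\frac12$, which forces $b>4$. Let $m_*$ be the fixed point of $g_*$ in $(\frac12,1)$. Then $u_N\ge1-m_*$ and $\ell_N\ge m_*$.

Let $\hat x$ and $\hat p$ denote the vectors $x$ and $p(x)$ conditioned on $[n]$.

\begin{Claim}\label{ENT}
Let $x$ be interior, with $x_N=m\in(\frac12,m_*)$. Then $H(x|p(x))\ge d(m|g_*(m))$. If $\hat x=\hat p$, then $p_N(x)\ge g_*(m)$.
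\end{Claim}

\begin{proof}
Let $\phi=\logit g_*(m)-\logit p_N(x)$, $\hat H=H(\hat x|\hat p)$ and $\lambda=\frac{g_*(m)-m}{1-m}\in(0,1)$. The chain rule and the convexity of $d(m|\sigma(\cdot))$ give
\[
H(x|p(x))=d(m|p_N(x))+(1-m)\hat H\ge d(m|g_*(m))+(1-m)(\hat H-\lambda\phi).
\]
Both assertions follow if we prove that $\hat H\ge\lambda\phi$ when $\phi>0$.

Let $\omega_j=\hat x_j-\frac1n$ and $\bar c=\kappa_*(1-m)\le c_1$. Since $x_j\le m$, we have $K_jx_j-Km\le\kappa_*x_j-K_*m$, that is,
\begin{equation}\label{PHAT}
n\hat p_j\le e^{\bar c\,\omega_j-\phi}.
\end{equation}
We use the sharp inequality $\sum_{j\le n}\hat x_j\log(n\hat x_j)\ge c_0|\omega|^2$, where $|\cdot|$ is the Euclidean norm. For $n=2$, it is Pinsker's inequality. For $n\ge3$, it says that the uniform vector minimizes the free energy of the $n$-state mean-field Potts model at the critical inverse temperature $2c_0$ \cite[Theorem 2.1]{EW90}. With \eqref{PHAT}, it gives
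\begin{equation}\label{POTTS}
\hat H\ge\phi-(\bar c-c_0)|\omega|^2.
\end{equation}
This settles the case $\bar c\le c_0$. When $\bar c>c_0$, we show that $\lambda\le\frac1{12}$ and $\hat H\ge\frac\phi{11}$.

We have $1-m\ge\frac{c_0}{2c_1}$ and $g_*(m)-m\le(\frac b4-1)(m-\frac12)$, with $\frac b4\le B_n:=\frac{(n+1)\log n}{2(n-1)}$. Hence
\[
\lambda\le(B_n-1)(c_1-c_0)/c_0.
\]
For $n=2$, $B_n-1<0.04$ and $c_0=1$. For $3\le n\le6$, $B_n-1<0.26$ and $c_0>1.38$. For $n\ge7$, $B_n-1\le\frac12\log n\le\frac{c_0}2$ and $c_1-c_0\le\frac16$. In each case $\lambda\le\frac1{12}$.

For the indices with $\omega_j\ge0$, let $s_j=\omega_j/(1-\frac1n)\in[0,1)$ and $\beta_j=n^{s_j-1}$. By \eqref{PHAT}, $\hat p_j\le\beta_je^{-\phi}$. The exponential series gives $n^s\le1+s\log n+s^2(n-1-\log n)$ on $[0,1]$. Since $1-\frac{\log n}{n-1}>0.3$, we get
\[
\hat x_j-\beta_j\ge0.3\,s_j(1-\hat x_j)=0.3\,\omega_j(1-s_j).
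\]
If some $s_j\ge\frac13$, then $\hat x_j-\beta_j\ge\frac1{11}(1-\beta_j)$. By convexity in $\phi$,
\[
\hat H\ge d(\hat x_j|\beta_je^{-\phi})\ge\phi\,\frac{\hat x_j-\beta_j}{1-\beta_j}\ge\frac\phi{11}.
\]
Otherwise, the total variation distance between $\hat x$ and $\hat p$ is at least $0.2\sum_j\omega_j^+$. Pinsker's inequality gives $\hat H\ge0.08(\sum_j\omega_j^+)^2\ge0.04|\omega|^2$, and \eqref{POTTS} gives $\phi\le\hat H+0.4|\omega|^2\le11\hat H$.
\end{proof}

\noindent\emph{Step 3: leaving $\ell$ costs at least as much as in the reference model.}
Let $F_*$ be a primitive of $\logit m-\logit g_*(m)$. It strictly decreases on $[\frac12,m_*]$. Let $f(m)=\min\{F(x):x_N=m\}$, a continuous function. A minimizer $x$ is interior and satisfies $\hat x=\hat p$. If we vary $m$ with $\hat x$ fixed, the derivative of $F$ at $x$ is $\logit m-\logit p_N(x)$. By Claim \ref{ENT}, this is at most $F_*'(m)$ for $m\in(\frac12,m_*)$. Hence $f-F_*$ is non-increasing on $[\frac12,m_*]$. In particular, the minimum of $F$ on $\{x_N\ge\frac12\}$ is not attained on $\{x_N=\frac12\}$, so it is attained at $\ell$. Therefore
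\begin{equation}\label{GAP}
f(\tfrac12)-F(\ell)\ge f(\tfrac12)-f(m_*)\ge F_*(\tfrac12)-F_*(m_*).
\end{equation}
Let $\xi$ be a path from $\ell$ to another stationary point, with control $q$, and let $m(t)=\xi_N(t)$. Let $t_1$ be the first time with $m=\frac12$, and $t_0$ the last earlier time with $m=m_*$. Using \eqref{SPLIT}, \eqref{GAP}, Claim \ref{ENT} and $H(q|\xi)\ge d(q_N|m)$, we obtain
\begin{equation}\label{DOWN}
A(\xi)\ge F_*(\tfrac12)-F_*(m_*)+\int_{t_0}^{t_1}\big[d(q_N|m)+d(m|g_*(m))\big]dt=\int_{t_0}^{t_1}d(q_N|g_*(m))\,dt.
\end{equation}
The equality is the identity \eqref{SPLIT} for the reference model.

\medskip\noindent\emph{Step 4: reflection.}
Fix $\delta\in(0,m_*-\frac12)$ such that $g(s)>s$ on $[\frac12-\delta,\frac12]$. Let $t_2\in(t_0,t_1)$ be a time with $m=\frac12+\delta$. Define a path $x$ on $[t_0,\infty)$ by $x(t_0)=u$ and the control
\[
q'_N=\begin{cases}\max\big(1-q_N(t),\,p_N(x)\big)&\text{if }t\le t_2,\\ p_N(x)&\text{if }t>t_2,\end{cases}
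\qquad q'_j=(1-q'_N)\,\hat p_j\quad(j\le n).
\]
On $\{x\succeq u\}$ we have $q'\succeq p(x)\succeq u$, so the path stays in this set. Hence $J_n\le1$ and $x_N\ge\frac1N$. Moreover,
\[
\dot\theta_j=\frac{q'_n}{x_n}\Big(e^{-J_n(1-K_j\theta_j/\kappa)}-\theta_j\Big).
\]
The values of $\theta_j$ allowed by \eqref{COND} form an interval. The right-hand side is non-negative at its left end and non-positive at its right end. Thus \eqref{COND} holds at all times, and $p_N(x)\ge g(x_N)$.

On $[t_0,t_2]$ we have $x_N\ge1-m$, because $u_N\ge1-m_*$ and $q'_N\ge1-q_N$. Hence $p_N(x)\ge g_*(1-m)=1-g_*(m)$, and
\[
H(q'|p(x))=d(q'_N|p_N(x))\le d(q_N|g_*(m)).
\]
After $t_2$, the path is a trajectory, with $x_N(t_2)\ge\frac12-\delta$ and $\dot x_N\ge g(x_N)-x_N$. So it converges to $\ell$. The interval $[t_2,t_1]$ contributes at least $\delta'=F_*(\frac12)-F_*(\frac12+\delta)>0$ to the last integral in \eqref{DOWN}. Consequently $V(u,\ell)\le A(\xi)-\delta'$, and $V(u,\ell)\le D(\ell)-\delta'$. \qed

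\subsection{Proof of Theorem \ref{SHARP}}
Throughout, $N$ is large, and all estimates are uniform in the $K_j$. Let $I$ be the set of values $K=K_N\ge K_{N-1}$ that lie in the interval of the statement.

\paragraph{Outside $I$.} Theorem \ref{THRESH} applies. In case (i), $g_{K_1}(m)\le\sigma((2m-1)\log n)$ for $m\le\frac12$. In case (ii), $g_{K_{N-1}}(m)\ge\sigma((2m-1)\log n)$ for $m\ge\frac12$. This gives $m^-<\frac2N$ and $m^+>1-\frac2N$. In case (i) we have $K\le2c_1$, so selected points of $\W$ have $J_N<1$. In case (ii) they have $J_N\ge\frac32\log n$. The function $\Psi$ increases on each of these two ranges, by formula \eqref{HK} below. So only one point of $\W$ is selected.

\paragraph{Inside $I$.} Here $2\log n\le K\le2c_1$. The definition of $\Psi$ gives
\[
\Psi(2K/N)\ge(2-o(1))K>K,\qquad \Psi\big(K(1-\tfrac2N)\big)=K\big(1-\tfrac2N\big)\Big(1+\frac{1+o(1)}n\Big)<K.
\]
So there are exactly three principal points $u,s,\ell$, with $u_N<\frac2N<s_N<1-\frac2N<\ell_N$. Let $m_0=\frac12-\frac2n$, and let $\partial S$ be the set of points of $S$ where $K_jw_j=K_Nw_N$ for some $j<N$.

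\begin{Claim}\label{BASIN}
Every point of $\partial S$, and every point of $S$ with $x_N\le m_0$, is attracted to $u$. Moreover, $V(\ell,u)=D(\ell)$.
\end{Claim}

\begin{proof}
We have $p_N(x)\le g_0(x_N)$. The inequality $g_0(m)<m$ holds at $\frac2N$. It also holds at $m_0$, since $Km_0-\log n\le-\frac{3\log n}{n-1}$ while $\logit m_0\sim-\frac8n$. By convexity it holds in between. A trajectory in $S$ with $x_N\le m_0$ therefore tends to a stationary point with $\max_iJ_i<2K/N<1$, which must be $u$.

On $\partial S$ we have $J_j\ge J_N$ for some $j<N$, hence $x_N\le\frac12$. Suppose that the trajectory satisfies $x_N>m_0$ for all $t\in[0,1/K]$. On this interval $J_j\ge e^{-t}Km_0\ge\log n-\frac12-o(1)$, so $w_j\ge n/2$. As long as $x_N\le\frac12$, we also have $w_N\le(1+o(1))n$, hence $p_N\le\frac25+o(1)$ and $\dot x_N\le-\frac1{20}$. Thus $x_N(1/K)\le\frac12-\frac1{20K}<m_0$, a contradiction.

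It follows that $u,s,\ell$ are the only stationary points of $S$. The set $\{x\in S:x\preceq s\}$ is forward invariant by Claim \ref{MONO}. By \eqref{NEG}, it contains points arbitrarily close to $s$ that flow to $u$. So $V(s,u)=0$. Finally, a path from $\ell$ to another stationary point either meets $\partial S$ or ends at $s$ or $u$. In all cases it contains a point from which $u$ is reached at zero cost.
\end{proof}

By Lemma \ref{FLUX} and Claims \ref{UP} and \ref{BASIN}, the only selected point of $\W$ is $\ell$ if $D(\ell)>D(u)$, and $u$ if $D(\ell)<D(u)$. It remains to show that $D(\ell)-D(u)$ strictly increases with $K\in I$. We then take for $K^c$ the point where it changes sign, or else the appropriate end of the interval.

Let $K<K'$ in $I$, and use primes for the objects attached to $K'$. We have $p'_j<p_j$ for all $j<N$. The set $\{x\succeq u\}$ is forward invariant for the primed equation, so $u'\succeq u$ by Claim \ref{BASIN}. By Lemma \ref{TRAP}, $\ell'$ minimizes the primed function $F'$ on $\{x\succeq\ell\}$. It is interior to this set, because $\ell'_j\le p'_j(\ell)<\ell_j$ for $j<N$. In particular, it is stable.

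Given a path $\xi$ from $u$ to $\ell$, Lemma \ref{DOM} for the primed model yields a path $x\succeq\Phi(\xi)$ issued from $u'$. Since $\pi p(\xi)\preceq p(\Phi(\xi))\preceq p'(x)$, we have $A'(x)\le A(\xi)$. This path ends in $\{x\succeq\ell\}$, from where $\ell'$ is reached at zero cost. Hence $D'(u')\le V(u,\ell)=D(u)$.

Next, delete the beginning of a nearly optimal path from $\ell'$ to $u'$, as in Claim \ref{BAD}. This gives a path $\xi$ that ends at $u'$, with $\xi(0)\succeq\ell$ and $A'(\xi)<D'(\ell')$. Lemma \ref{DOM} for the reverse order yields a path $x\preceq\xi$ issued from $\ell$. As long as $x\in S$, we have $p(x)\preceq p(\xi)\preceq p'(\xi)$, so its action does not exceed $A'(\xi)$. Either $x$ meets $\partial S$, or it ends in $S$ with $x_N\le u'_N<m_0$. By Claim \ref{BASIN}, $D(\ell)\le A'(\xi)<D'(\ell')$. \qed

\section{Analysis of the stationary points}\label{S-STAT}
This section proves Proposition \ref{STAT}. We first need an estimate on the two roots of $te^{-t}=\text{const}$, the first half of which is classical.

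\begin{Claim}\label{CONJ}
If $v>0$ and $s\in(0,1)$ satisfy $(1-s)e^s=(1+v)e^{-v}$, then
\[
\frac23<\frac1s-\frac1v<\frac2{3(1-s^2)}.
\]
\end{Claim}

\begin{proof}
Let $\alpha=1/v$, $\beta=1/s$ and $P(y)=y^2(y+1)$. Taking logarithms, the assumption reads
\[
\int_\alpha^\infty\frac{dy}{P(y)}=\int_\beta^\infty\frac{dy}{y^2(y-1)}.
\]
Since $P(y-\frac23)=y^2(y-1)+\frac4{27}$, we get $\alpha<\beta-\frac23$.

The second inequality is $\alpha>L(\beta)$, where $L(y)=y-\frac23-\frac2{3(y^2-1)}$. We may assume that $L(\beta)>0$. For $y\ge\beta$ we have $L'(y)>1$ and, because $P(y)/y$ increases,
\[
P(L(y))\le P(y-\tfrac23)-\frac{2(y-\frac23)(y+\frac13)}{3(y^2-1)}\le P(y-\tfrac23)-\frac49<y^2(y-1).
\]
A change of variables gives $\int_{L(\beta)}^\infty dy/P>\int_\alpha^\infty dy/P$, as required.
\end{proof}

\paragraph{The branches.}
For $k\in[N]$ and $j\ne k$, let now $t_j\in(0,1]$ solve $te^{-t}=\frac{K_j}{K_k}re^{-r}$, and let $\Psi_k(r)=r+K_k\sum_{j\ne k}t_j/K_j$. Thus $\Psi_N=\Psi$. For $k<N$, we consider $\Psi_k$ on the half-line of those $r\ge1$ for which all the $t_j$ exist. Where all $t_j<1$, differentiation gives $\Psi_k'=1-h_k$, with
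\begin{equation}\label{HK}
h_k=\sum_{j\ne k}\eta_j,\qquad\eta_j=e^{t_j-r}\rho_j,\qquad\rho_j=\frac{r-1}{1-t_j}.
\end{equation}
We have $h_N<0$ on $(0,1)$, and $h_k\to0$ at infinity. Both $\Psi_k=r+re^{-r}\sum_{j\neq k}e^{t_j}$ and, for $r>1$, $h_k$ increase with the ratios $K_j/K_k$. Hence $\Psi_N\le\Psi_k$ and $h_N\le h_k$ where these are defined.

For $r=1+v>1$, let $s_j=1-t_j$ and $Q=\sum_{j\neq k}\eta_j(1-\rho_j^2)$. From $t_j'=-\rho_jt_j/r$ we get
\[
rv\,\eta_j'=\eta_j(1-\rho_j^2),\qquad rv\,\rho_j'=\rho_j(1+\rho_j)(1-\rho_j+v).
\]
Consequently $rv\,h_k'=Q$, and
\begin{equation}\label{QPRIME}
rv\,Q'-(1-3v^2)Q=v\sum_{j\ne k}\eta_j\rho_j^2(1+\rho_j)\Big[3\Big(\frac1{s_j}-\frac1v\Big)(1-s_j^2)-2\Big].
\end{equation}
Let $s$, $\alpha$ and $\beta$ be associated with $v$ as in Claim \ref{CONJ} and its proof.

If $k=N$, then $s_j\ge s$ for all $j$, so every bracket in \eqref{QPRIME} is negative by Claim \ref{CONJ}. Thus $Q'<0$ at each zero of $Q$, and $h_N$ is unimodal on $(1,\infty)$. The set $\{h_N>1\}$ is therefore a bounded interval $(r_-,r_+)$. If it is empty, we put $r_\pm=1$.

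If $k<N$, then $t_N\ge1-s$, and $\rho_j\ge v$ for all $j$. Also $e^{1-s-r}=(1-s)/r$. At a point where $h_k=1$, this gives
\[
Q\le1-v^2-\eta_N(\rho_N^2-v^2)\le\frac{v^3}{1+v}\Big[(\alpha+1)^2(\alpha-1)-(\beta-1)^2(\beta+1)\Big].
\]
The bracket is clearly negative if $\alpha\le1$. If $\alpha>1$, it is less than $-\frac{32}{27}$, because $\beta>\alpha+\frac23$. So $h_k$ can only cross the level $1$ downwards. Hence there is $r_k$, possibly the left end of the domain, such that $h_k>1$ before $r_k$ and $h_k<1$ after $r_k$. In particular, if $K_{N-1}=K_N$, then $h_N=h_{N-1}$ and $r_-=1$.

\paragraph{Proof of Proposition \ref{STAT}.}
(i) Given $J_N=r$, each $J_j$ is one of two roots, which are analytic functions of $r\in(0,\infty)$. When $K_j=K_N$, these are $r$ itself and the conjugate root, which is analytic at $r=1$ by the Morse lemma. For each choice of roots, $\sum_iJ_i/K_i$ tends to $\infty$ as $r\to\infty$, and to $0$ or $\infty$ as $r\to0$. So it equals $1$ finitely many times.

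(ii) The variations of $\Psi$ were established above. A stationary point with all $J_i\le1$ is principal and weakly stable. If $J_k>1$, then \eqref{HESS} is non-negative if and only if
\[
J_j<1\ \text{ for all }j\ne k\quad\text{and}\quad\frac{J_k-1}{x_k}\sum_{j\ne k}\frac{x_j}{1-J_j}\le1.
\]
The first condition comes from $\omega=e_k-e_j$, and the second from the Cauchy-Schwarz inequality and its equality case. Since $x_j/x_k=e^{J_j-J_k}$, the second condition is $h_k(J_k)\le1$. Taking $k=N$ gives the description of $\W$.

(iii) At $z$ we have $J_k\ge J_N$ and $J_ke^{-J_k}<J_Ne^{-J_N}$, so $J_k>1$. Replacing each other $J_j$ by the root $t_j\le J_j$ gives $\Psi_k(J_k)\le K_k$. Hence $\Psi\le\Psi_k\le K_k<K_N$ between $J_k$ and $r_k$. Beyond $r_k$ we have $h_N\le h_k<1$, so $\Psi$ increases. Therefore $\Psi=K_N$ has exactly one root in $[J_k,\infty)$. Every principal point with $x_N\ge z_k$ corresponds to such a root. If $z$ is stable, then $J_j=t_j<1$ for all $j\ne k$ by the criterion above, and these numbers are ordered as the $K_j$ are.

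(iv) Suppose that $z$ is stationary with $z_k=\max_iz_i\le u_N$. Both $u$ and $\ell$ have $x_N\ge z_k$, so $K_k=K_N$ by (iii). If $K_{N-1}<K_N$, then $k=N$ and $z$ is principal. If $K_{N-1}=K_N$, then $\max_iJ_i\le K_Nu_N\le r_-=1$ at $z$, and $z$ is again principal. In both cases $K_Nz_N\le r_-$, so $z=u$. \qed

\section{Conclusion}
In the limit of long memory, the stationary law of the Weisbuch-Kirman-Herreiner process is simpler than the mean-field phase portrait. Loyalty to inferior sellers disappears, and at most two states remain up to symmetry. For $N\ge3$, the passage from nomadism to loyalty occurs between $2\log(N-1)$ and $K_c(N)$. Its location is explicit when the rivals of the best seller are identical.

Two questions are left open. First, for unequal rivals and $N<N_0$, we do not know whether the interval left by Theorem \ref{THRESH} contains a single transition, and we have not computed $N_0$. Second, at the threshold itself, the weights of the two states are not determined by exponential rates, and their computation would require prefactors.

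As for modelling, the natural next step is to let the attractiveness depend on the clientele. Each buyer would then face a threshold that moves with the behaviour of the others, and loyal buyers and nomads might coexist in a population of identical individuals.

\begin{thebibliography}{99}
\bibitem{BDEG88} M.F. Barnsley, S.G. Demko, J.H. Elton and J.S. Geronimo, \emph{Invariant measures for Markov processes arising from iterated function systems with place-dependent probabilities}, Ann. Inst. H. Poincar\'e Probab. Statist. 24 (1988).
\bibitem{B98} M. Bena\"im, \emph{Recursive algorithms, urn processes and chaining number of chain recurrent sets}, Ergodic Theory Dynam. Systems 18 (1998).
\bibitem{DZ98} A. Dembo and O. Zeitouni, \emph{Large deviations techniques and applications}, 2nd ed., Springer (1998).
\bibitem{EW90} R.S. Ellis and K. Wang, \emph{Limit theorems for the empirical vector of the Curie-Weiss-Potts model}, Stochastic Process. Appl. 35 (1990).
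\bibitem{E00} G. Ellison, \emph{Basins of attraction, long-run stochastic stability, and the speed of step-by-step evolution}, Rev. Econ. Stud. 67 (2000).
\bibitem{EF25} A. Ellouze and B. Fernandez, \emph{Convergence to stationary points in the Weisbuch-Kirman-Herreiner model for buyers' preferences in fish markets}, arXiv:2512.02883.
\bibitem{FW12} M.I. Freidlin and A.D. Wentzell, \emph{Random perturbations of dynamical systems}, 3rd ed., Springer (2012).
\bibitem{HS02} J. Hofbauer and W.H. Sandholm, \emph{On the global convergence of stochastic fictitious play}, Econometrica 70 (2002).
\bibitem{NWCK98} J.-P. Nadal, G. Weisbuch, O. Chenevez and A. Kirman, \emph{A formal approach to market organization: choice functions, mean field approximation and maximum entropy principle}, in Advances in Self-Organization and Evolutionary Economics, Economica (1998).
\bibitem{NS17} R. Nicole and P. Sollich, \emph{Dynamical selection of Nash equilibria using Experience Weighted Attraction Learning: emergence of heterogeneous mixed equilibria}, arXiv:1706.09763.
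\bibitem{PS04} R. Pemantle and B. Skyrms, \emph{Time to absorption in discounted reinforcement models}, Stochastic Process. Appl. 109 (2004).
\bibitem{S65} V. Strassen, \emph{The existence of probability measures with given marginals}, Ann. Math. Statist. 36 (1965).
\bibitem{WKH00} G. Weisbuch, A. Kirman and D. Herreiner, \emph{Market organisation and trading relationships}, Econ. J. 110 (2000).
\bibitem{XY19} K. Xu and S.-Y. Yun, \emph{Reinforcement with fading memories}, arXiv:1907.12227.
\end{thebibliography}

\end{document}
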